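# A Computational Barrier to Sparse Signal Recovery under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependence makes it easier to locate sparse differences between two high dimensional Gaussian means. For standardized variables whose precision matrix is sparse with diagonal $\omega>1$, it divides the identification boundary by $\omega$. Li and Zhong asked for an optimal procedure under general dependence. We show that when the covariance is unknown, no such procedure runs in polynomial time, provided that the planted clique conjecture holds or one-way functions exist.

For every $\omega>1$ we study a well-conditioned network of $p$ variables, each belonging to about $d$ random modules of size $2k$, where $k\ll d$ are small powers of $p$. The factor $\omega$ becomes statistically available at sample size of order $d\log p$. Under the planted clique conjecture, it becomes available in polynomial time only at sample size $dk$, up to logarithms. Below that size, no polynomial-time procedure improves on the boundary or the false non-discovery exponent of marginal thresholding. If one-way functions exist, a second family has the full gain with two observations per group, but no gain in polynomial time with $o(p)$ observations. The proofs extract a linear data transformation from an arbitrary identification procedure.

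## 1. Introduction

A study of differential expression compares thousands of genes between two small groups, and only a few of the genes are expected to differ. Because genes share regulators, the noise in one can be partly predicted from the others. We ask whether this information can be used in a feasible amount of time. The model is
$$
X_{ij}=\mu_i+\epsilon_{ij},\qquad \epsilon_{ij}\stackrel{i.i.d.}{\sim}N(0,\Sigma),\qquad i=1,2,\quad 1\le j\le n_i, \tag{1.1}
$$
with an unknown $p\times p$ covariance $\Sigma$. The goal is to find the support of $\delta=\mu_1-\mu_2$. About $p^{1-\beta}$ entries of $\delta$ are non-zero, and their magnitude is $\sqrt{2r\log p/n}$, where $n=n_1n_2/(n_1+n_2)$.

Multiple testing first treated dependence as a threat to error control (Benjamini and Yekutieli, 2001), and later as a source of power (Sun and Cai, 2009). Hall and Jin (2010) lowered the detection boundary by transforming the data. Ji and Jin (2012) and Jin, Zhang and Zhang (2014) found optimal Hamming rates in regression with a sparse Gram matrix. Recently, Ghosh and Chakrabarti (2026) obtained sharp Bayes risks under a known one-factor covariance.

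Our starting point is the work of Li and Zhong (2014). For independent variables of unit variance, the identification boundary is $r=\beta$. They showed that it drops to $r=\beta/\omega$ when $\Omega=\Sigma^{-1}$ is sparse with diagonal entries near $\omega$. Their DATE procedure estimates $\Omega$, transforms the data, thresholds, and removes spurious signals. They closed by asking for an optimal procedure under general dependence.

We give a conditional negative answer for procedures that run in polynomial time. Call the factor by which the boundary is divided the *gain*. For the module networks of Section 2, with effective sample size $\nu$, the best possible gain is as follows.

| Sample size | All procedures | Polynomial time |
|---|---|---|
| $\nu\ll d\log p$ | $1$ | $1$ |
| $d\log p\ll\nu\ll dk/\log p$ | $\omega$ | $1$, under planted clique |
| $\nu\gg dk\log p$ | $\omega$ | $\omega$ |

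The constant $\omega>1$ is arbitrary, and the eigenvalues of $\Sigma$ stay between positive constants. In the middle row, if
$$
(1+\sqrt{1-\beta})^2/\omega<r<\beta,
$$
exhaustive search recovers the support exactly with probability tending to one. Yet every polynomial-time procedure that controls the marginal false discovery rate finds a vanishing fraction of the signals.

Planted clique reductions are known for sparse principal components (Berthet and Rigollet, 2013), submatrix detection (Ma and Wu, 2015) and sparse canonical correlation (Gao, Ma and Zhou, 2017); see also Brennan, Bresler and Huleihel (2018). In those problems the hidden structure is the object of inference, whereas here it is a nuisance parameter. In this respect the closest work we know is Xie and Huang (2026), who study computational barriers to testing a linear functional in sparse regression with unknown design covariance.

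One cannot prove our result by making the noise indistinguishable from white noise. In our examples $\|\Sigma-I\|_F^2$ is of order $p$, so the presence of dependence is easy to detect (see Cai and Ma, 2013). We show instead that any procedure that beats marginal thresholding, however nonlinear, can be made to reveal which variables are linked.

Section 2 states the lower bounds, and Section 3 gives the reduction behind them. Section 4 supplies matching procedures. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Lower Bounds for Signal Identification under Unknown Dependence

Write $\ell=\log p$, $\tau=\sqrt{2r\ell}$ and $\theta=\sqrt n\,\delta$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The letters $c,C$ denote positive constants. Fix $\beta\in(0,1)$ and $r>0$.

**(C1).** The $\theta_J$, $1\le J\le p$, are independent of each other, of $\Sigma$ and of the noise. Each equals $0$ with probability $1-p^{-\beta}$, and $\pm\tau$ with probability $p^{-\beta}/2$ each.

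Assume $n_1,n_2\ge2$. An orthogonal transformation of the sample produces
$$
Y=\sqrt n(\bar X_1-\bar X_2)\sim N(\theta,\Sigma),
$$
a multiple of the pooled mean, and $n_1+n_2-2$ residual vectors with law $N(0,\Sigma)$. These are independent given $(\theta,\Sigma)$. We set $n_1\mu_1+n_2\mu_2=0$. This only strengthens the lower bounds, and our procedures ignore the pooled mean.

Fix $\omega>1$ and put $\sigma^2=1/\omega$. Consider $q$ *regulators* $\xi$ and $q$ *targets* $B\xi+\sigma\xi'$, where $\xi,\xi'$ are independent $N(0,I_q)$ vectors. Their covariance and precision matrices are
$$
S(B)=\begin{pmatrix}I&B^\top\\B&BB^\top+\sigma^2I\end{pmatrix},\qquad
S(B)^{-1}=\begin{pmatrix}I+\omega B^\top B&-\omega B^\top\\-\omega B&\omega I\end{pmatrix}. \tag{2.1}
$$

**(C2).** $\Sigma=I_L\otimes S(B)$, so that $p=2qL$, and $\|B\|\le4$. All rows and columns of $B$ have squared norm $1-\sigma^2+o(1)$, uniformly. The entries of $B$ and the off-diagonal entries of $B^\top B$ are at most $q^{-c}$ in absolute value.

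Under (C2), both $\|\Sigma\|$ and $\|\Omega\|$ are bounded. The diagonal entries of $\Sigma$ tend to $1$, and those of $\Omega$ tend to $\omega$.

The basic case is $L=1$. Larger $L$ describes one network measured in $L$ independent replicates on each subject. We call a draw from $N(0,S(B))$ a *null vector*. The noise in (1.1) consists of
$$
\nu=(n_1+n_2)L
$$
null vectors. Limits are taken as $q\to\infty$, with $\nu$ bounded by a power of $q$.

A *procedure* is a sequence of possibly randomized rules for selecting coordinates. It may know everything except $B$ and $\delta$. Let FP, TP, FN and TN count its false and true positives and negatives. The marginal false discovery and non-discovery rates are
$$
\mathrm{mFDR}=\frac{E(\mathrm{FP})}{E(\mathrm{FP}+\mathrm{TP})},\qquad
\mathrm{mFNR}=\frac{E(\mathrm{FN})}{E(\mathrm{FN}+\mathrm{TN})}.
$$
When $B$ is random, the expectations include $B$. The average error probabilities of the two types are
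$$
R_0=\frac{E(\mathrm{FP})}{p-p^{1-\beta}},\qquad R_1=\frac{E(\mathrm{FN})}{p^{1-\beta}}.
$$

**Definition.** A procedure has *gain at most $g$* if, for all $x>0$, $y\ge0$ with $\sqrt x+\sqrt y>\sqrt{gr}$ and all $c_0\in(0,1)$, the inequalities
$$
R_0\le p^{-x},\qquad R_1\le c_0p^{-y} \tag{2.2}
$$
hold together for only finitely many $q$. A thresholding rule *attains gain $g$* if, whenever $\sqrt x+\sqrt y<\sqrt{gr}$, a suitable threshold gives $R_0=o(p^{-x})$ and $R_1=o(p^{-y})$.

The gain determines the phase diagram. If $\mathrm{mFDR}\le\alpha<1$, then $R_0=O(p^{-\beta})$ and $\mathrm{mFNR}\sim p^{-\beta}R_1$. For such a procedure, gain at most $g$ therefore implies
$$
\begin{aligned}
R_1&\to1 &&\text{if } gr<\beta,\\
\mathrm{mFNR}&\ge p^{-\beta-(\sqrt{gr}-\sqrt\beta)^2-o(1)} &&\text{if } gr>\beta.
\end{aligned} \tag{2.3}
$$
Taking $(x,y)$ near $(1,1-\beta)$ shows that any procedure with gain at most $g$ has $E(\mathrm{FP}+\mathrm{FN})\to\infty$ when $gr<(1+\sqrt{1-\beta})^2$.

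Conversely, suppose a rule attains gain $g$. If $gr>\beta$, it comes arbitrarily close to the exponent in (2.3) with $\mathrm{mFDR}\to0$. If $gr>(1+\sqrt{1-\beta})^2$, it achieves $E(\mathrm{FP}+\mathrm{FN})\to0$.

Our main example is suggested by regulatory modules (Segal et al., 2003). A *$k$-sparse sign vector* has $k$ entries equal to $\pm1$ and all others equal to zero.

**Model (a).** Fix $0<a<b$ with $a+b<1/2$. Put
$$
k=\lceil q^a\rceil,\quad M=\lceil q^{1+b-a}\rceil,\quad d=Mk/q\sim q^b,\quad s=dk,\quad \rho=\sqrt{(1-\sigma^2)/s}.
$$
Draw independent uniform $k$-sparse sign vectors $u_m,v_m\in\mathbb R^q$, and let
$$
B=\rho\sum_{m=1}^M u_mv_m^\top .
$$
Module $m$ links the regulators $V_m=\operatorname{supp}v_m$ to the targets $U_m=\operatorname{supp}u_m$. We condition on the regularity event defined in Appendix A.1.

**Lemma 1.** The regularity event has probability $1-o(1)$. On it, (C2) holds, and each row of $\Sigma$ and of $\Omega$ has $O(s^2)$ non-zero entries.

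**Theorem 1.** Assume (C1).

(i) Under (C2), every procedure has gain at most $\omega$.

(ii) In Model (a), if $\nu=o(d\log p)$, every procedure has gain at most $1$.

Call a procedure *efficient* if randomized circuits of size polynomial in $p$ compute it from the data rounded to polynomially many bits. This includes all randomized polynomial-time algorithms. Both hardness assumptions below refer to such circuits.

**Planted clique conjecture.** Let $\kappa\le N^{1/2-c}$ for some $c>0$. No circuits of size polynomial in $N$ distinguish, with non-vanishing advantage, the random graph $G(N,1/2)$ from the same graph with a clique added on $\kappa$ random vertices.

**Theorem 2.** Assume (C1), Model (a) and the planted clique conjecture. If $\nu=o(dk/\log p)$, every efficient procedure has gain at most $1$.

A less natural family gives a much wider gap. Suppose that one-way functions exist. By Håstad, Impagliazzo, Levin and Luby (1999), there is then a polynomial-time map from $\lceil\sqrt q\rceil$ bits to $q^2$ bits whose output on a uniform seed cannot be distinguished from uniform by polynomial-size circuits.

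Compose this map with a fixed invertible linear map over $\mathbb F_2$, chosen so that distinct outputs differ in at least $q^2/4$ places. Such a map exists, because a random one fails with probability at most $2\cdot4^{\lceil\sqrt q\rceil}e^{-q^2/8}$. The composition is still pseudorandom, since the linear map preserves the uniform law and can be built into a distinguisher.

**Model (b).** Let $L=1$, $s=q$ and $\rho=\sqrt{(1-\sigma^2)/s}$. Read the output on a uniform seed as a $q\times q$ sign matrix $Q$, and put $B=\rho Q$. Condition on $\|Q\|\le4\sqrt q$ and on the off-diagonal entries of $Q^\top Q$ being at most $q^{2/3}$ in absolute value.

These two conditions can be checked efficiently and hold with probability $1-o(1)$ for a uniform sign matrix. They therefore hold with probability $1-o(1)$ for $Q$. They imply (C2), with the diagonals of $\Sigma$ and $\Omega$ exactly equal to $1$ and $\omega$.

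**Theorem 3.** Assume that one-way functions exist, and assume (C1) and Model (b). If $n_1+n_2=o(p)$, every efficient procedure has gain at most $1$.

Cryptographic assumptions were used earlier to separate efficient from unrestricted sample complexity in learning theory (Decatur, Goldreich and Ron, 1999).

## 3. Extracting a Data Transformation

DATE tests each coordinate through a linear statistic. The next theorem shows that an arbitrary test can be made to produce a linear statistic that separates the hypotheses equally well, to first order. It assumes no sparsity.

A *call* to a test $f:\mathbb R^D\to[0,1]$ at $z$ returns a Bernoulli variable with mean $f(z)$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Theorem 4.** Fix $K\ge1$ and $\gamma,\eta>0$. Let $Z\sim N(0,S)$ in dimension $D\le p$, where the eigenvalues of $S$ lie in $[2\eta,1/\eta]$. Let $e$ be a unit vector and $0<\tau\le\sqrt{2K\ell}$. Suppose that
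$$
Ef(Z)\le\Phi(z_0),\qquad Ef(Z+\tau e)\ge\Phi(z_1),\qquad z_1-z_0\ge\gamma\tau, \tag{3.1}
$$
where $|z_0|,|z_1|\le\sqrt{2K\ell}$.

There is an algorithm, not depending on $S$, that uses $m_0=\lceil\ell^8\rceil$ independent draws from $N(0,S-\eta I)$ and polynomially many operations and calls to $f$. It returns polynomially many unit vectors. With probability $1-o(1)$, one of them satisfies
$$
w^\top e\ge(\gamma-o(1))\sqrt{w^\top Sw}.
$$
The $o(1)$ terms depend only on $K,\gamma,\eta$ and $p$.

The vector $w$ estimates the direction of the gradient of the power function. The difficulty is that this gradient may be informative only where rejection has probability $p^{-c}$, far too small to observe in $m_0$ draws. We therefore recombine the draws with random signs, and control the resulting dependence by hypercontractivity.

The recombination resembles the sample amplification of Lyubashevsky (2005). The bound on the gradient is a form of the level-one inequality (see O'Donnell, 2014).

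From now on, fix $\eta$ so that the eigenvalues of $S=S(B)$ lie in $[2\eta,1/\eta]$ whenever $\|B\|\le5$. Call a draw from $N(0,S-\eta I)$ an *auxiliary vector*. These vectors are not part of the data, and our reductions will simulate them. For $J\le p$, let $j\le2q$ denote the position of $J$ in its replicate.

**Lemma 2.** Assume (C1) and (C2), and suppose that a procedure does not have gain at most $1$. Then there is an algorithm that takes $\nu$ null vectors and $m_0$ auxiliary vectors and returns, for each $J$, a set $\mathcal W_J$ of polynomially many vectors with $|w|\le1$ and $w_j=0$. For some $c>0$ and infinitely many $q$,
$$
\frac1p\sum_{J=1}^pP\big\{|(Sw)_j|\ge c\text{ for some }w\in\mathcal W_J\big\}\ge c. \tag{3.2}
$$
The algorithm is efficient if the procedure is.

In a module network, such vectors expose the modules. Put $B^{(m)}=B-\rho u_mv_m^\top$. A *list* is a set of targets or a set of regulators.

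**Lemma 3.** Assume (C1), and suppose that a procedure in Model (a) does not have gain at most $1$. Draw the modules without conditioning. There is an algorithm that takes $B^{(1)}$ and $\nu$ null vectors and returns at most $p^C$ lists, each of size at most $Cs$. For some $c>0$ and infinitely many $q$, with probability at least $c$, some list contains at least $ck$ members of $U_1$ or of $V_1$. The algorithm is efficient if the procedure is.

Theorem 2 follows by simulating $M-1$ modules and using a planted clique as the remaining one.

## 4. Procedures to Recover Signals

Given an estimate $\hat\Omega=(\hat\omega_{JJ'})$ and a level $t>0$, select $J$ when
$$
|(\hat\Omega Y)_J|\ge\sqrt{2t\ell\,\hat\omega_{JJ}}. \tag{4.1}
$$
These are the transformation and thresholding steps of DATE. Its excising step is unnecessary here, because the off-diagonal entries of $\Omega$ are small.

The choice $\hat\Omega=I$ gives marginal thresholding. Otherwise we use $\hat\Omega=I_L\otimes S(\hat B)^{-1}$, with $\hat B$ computed from the residuals. These contain $\nu'=(n_1+n_2-2)L\ge\nu/2$ null vectors $W_i=(W_{i,\rm reg},W_{i,\rm tar})$. Let
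$$
\hat C=\frac1{\nu'}\sum_{i=1}^{\nu'}W_{i,\rm tar}W_{i,\rm reg}^\top .
$$
We consider three estimates.

1. *Rounding.* Round each entry of $\hat C$ to the nearest multiple of $\rho$. This is efficient.

2. *Module search,* for Model (a). Let $\varepsilon=1/(40h)$, where $h$ is the constant in Appendix A.1. Accept a pair $(u,v)$ of $k$-sparse sign vectors if
$$
u_j(\hat Cv)_j\ge(1-\varepsilon^2)\rho k\quad\text{and}\quad v_i(\hat C^\top u)_i\ge(1-\varepsilon^2)\rho k
$$
for all $j\in\operatorname{supp}u$ and $i\in\operatorname{supp}v$. Set $\hat B=(\rho/2)\sum uv^\top$, summed over the accepted pairs.

3. *Seed search,* for Model (b). Minimize $|W_{1,\rm tar}-\hat BW_{1,\rm reg}|$ over the matrices in the model.

**Theorem 5.** Assume (C1). The following hold uniformly over the matrices $B$ in the respective model.

(i) In both models, marginal thresholding attains gain $1$.

(ii) In both models, rounding attains gain $\omega$ if $\nu/(s\log p)\to\infty$.

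(iii) In Model (a), module search attains gain $\omega$ if $\nu/(d\log p)\to\infty$.

(iv) In Model (b), seed search attains gain $\omega$ for all $n_1,n_2\ge2$.

Theorems 1, 2 and 5 establish the table in the Introduction. In Model (b), two observations per group give the full gain, while efficient procedures need a sample size of order $p$, up to one logarithm.

The planted clique barrier also occurs at very small sample sizes. Take $L=\lceil d\log^2q\rceil$ in Model (a). The middle row of the table then applies whenever $n_1,n_2\ge2$ and $n_1+n_2=o(k/\log^3p)$. This includes the regime of Li and Zhong, in which the sample size is a power of $\log p$. By taking $a$ and $b$ small, the number of non-zero entries in each row of $\Sigma$ and $\Omega$ can be kept below any prescribed positive power of $p$.

## 5. Discussion

Under either hardness assumption, bounded eigenvalues are not enough for an efficient procedure to be rate optimal. Some further condition, such as the sparsity condition of Li and Zhong, is needed even when the sample determines $\Sigma$ exactly with high probability.

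Theorems 2 and 3 are conditional, and the other theorems use no hardness assumption beyond the construction of Model (b). Some such assumption is unavoidable at present, since both searches in Section 4 can be carried out with an NP oracle.

Our procedures use the structural parameters of the models, and we have not studied adaptation to them. In Model (a), the efficient gain is left undetermined for $\nu$ between $dk/\log p$ and $dk\log p$. We also have not proved a corresponding barrier for global detection.

## Appendix: Technical Details

The reductions are written with exact real numbers. As in Ma and Wu (2015), this is only a convenience. They use Gaussian draws, elementary functions, matrix products and square roots of well-conditioned matrices, all computable to polynomially many bits. The numbers passed to the procedure have bounded densities, so their roundings are unaffected outside an event of exponentially small probability.

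We use two standard facts about Kullback–Leibler divergence. If $\|B\|,\|B_0\|\le5$ and $t\in\{0,\eta\}$, the Gaussian formula and (2.1) give
$$
\mathrm{KL}\big(N(0,S(B)-tI)\,\|\,N(0,S(B_0)-tI)\big)\le C\|B-B_0\|_F^2. \tag{A.1}
$$
For any event $\mathcal E$, the data processing inequality gives
$$
P(\mathcal E)\log\{1/P_0(\mathcal E)\}\le \mathrm{KL}(P\|P_0)+\log2. \tag{A.2}
$$

### A.1. Regularity and proof of Lemma 1

Let $h$ be a large integer depending only on $a$ and $b$. The modules are *regular* if the following conditions hold, both as written and with targets and regulators exchanged.

- **(R1)** Each target belongs to between $d(1-1/\ell)$ and $d(1+1/\ell)$ modules.
- **(R2)** Two distinct modules share fewer than $h$ targets. Two distinct targets share fewer than $h$ modules.
- **(R3)** For any targets $j,j'$, possibly equal, at most $h^2$ triples $(m,m',i)$ satisfy $m\ne m'$, $j\in U_m$, $j'\in U_{m'}$ and $i\in V_m\cap V_{m'}$.
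- **(R4)** $\|B\|\le4$.

This event is invariant under permutations of the modules.

Chernoff's inequality gives (R1) with probability $1-o(1)$. By a union bound, (R2) fails with probability at most $2M^2(k^2/q)^h+2q^2(s/q)^h$, which tends to zero for large $h$.

For (R3), condition on target sets satisfying (R1). At most $3d$ modules contain $j$ or $j'$. Reveal their at most $3s$ regulators one at a time. Each repeats an earlier one with conditional probability at most $6s/q$, so $h$ or more repeats occur with probability at most $(18s^2/q)^h$. This is $o(q^{-2})$ for large $h$, since $a+b<1/2$. Fewer than $h$ repeats produce at most $h^2$ triples.

For (R4), we use the following inequality of Bandeira, Boedihardjo and van Handel (2023). For symmetric $D\times D$ matrices $A_m$ and independent standard normals $g_m$,
$$
E\Big\|\sum_mg_mA_m\Big\|\le2\sigma_0+C\sqrt{\sigma_0v_0}\,(\log D)^{3/4},
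$$
where $\sigma_0^2=\|\sum A_m^2\|$ and $v_0^2$ is the norm of the Gram matrix $(\operatorname{tr}A_mA_{m'})$.

Take $A_m$ to be the symmetric dilation of $\rho u_mv_m^\top$. By the matrix Chernoff bound (Tropp, 2012), $\|\sum u_mu_m^\top\|$ and $\|\sum v_mv_m^\top\|$ are at most $2d$, except with probability $2q(e/4)^{d/k}=o(1)$. In that case $\sigma_0^2\le2$. Bounding the row sums of the Gram matrix by (R3) gives $v_0^2\le2\rho^2(k^2+kh^2)=O(k/d)$.

Multiplying the modules by independent signs preserves their law and all the preceding events. Over these signs, $E\|B\|$ is at most $\sqrt{\pi/2}$ times its Gaussian counterpart, hence at most $2\sqrt\pi+o(1)$. The norm is a convex $v_0$-Lipschitz function of the signs, so its variance is $O(v_0^2)$ by the convex Poincaré inequality. Since $2\sqrt\pi<4$, (R4) holds with probability $1-o(1)$.

Write $B_j$ for row $j$ of $B$. For every module $m$ and every vector $g$ with entries bounded by $2$, (R3) implies
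$$
|B_{ji}|\le h\rho,\qquad |B_jv_m-\rho ku_{mj}|\le\rho h^2,\qquad |B_jg|\le\rho(\|g\|_1+2h^2). \tag{A.3}
$$
For the second bound, apply (R3) with any $j'\in U_m$. The same bounds hold for columns.

By (R1) and (R3), $|B_j|^2=\rho^2dk\{1+o(1)\}$, and likewise for columns. By (R2) and (R3), the off-diagonal entries of $B^\top B$ are at most $\rho^2(hk+h^2)$ in absolute value. This proves (C2). Rows and columns of $B$ have at most $2s$ non-zero entries, so the sparsity claim follows from (2.1). ∎

### A.2. Proof of Theorem 4

*Step 1: a good gradient exists.* Put $\pi(x)=Ef(Z+x)$ and $H=\Phi^{-1}\circ\pi$. By (3.1), $0<\pi<1$. The function $\pi$ is smooth, and its gradient and Hessian have norms bounded in terms of $\eta$. The Neyman–Pearson lemma gives $H(x+\Delta)-H(x)\le(\Delta^\top S^{-1}\Delta)^{1/2}$. Therefore
$$
\nabla H^\top S\,\nabla H\le1. \tag{A.4}
$$

Let $t_1$ be the first $t\in[0,\tau]$ with $H(te)=z_1$, and let $t_0$ be the last earlier point with $H(te)=z_0$. By the mean value theorem, some $t_*\in(t_0,t_1)$ satisfies
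$$
e^\top\nabla H(t_*e)\ge\gamma,\qquad z_0\le H(t_*e)\le z_1.
$$
Let $g_*=\nabla\pi(t_*e)$ and $\pi_*=\min\{\pi(t_*e),1-\pi(t_*e)\}$. For large $p$, $\pi_*\ge p^{-K-1}$. Since $g_*=\varphi(H)\nabla H$ and $\varphi(H)\ge\pi_*/2$ at $t_*e$, (A.4) gives
$$
g_*^\top e\ge\gamma\sqrt{g_*^\top Sg_*},\qquad |g_*|\ge\gamma\pi_*/2.
$$
It suffices to estimate $g_*$ with error $o_P(\pi_*)$ and then normalize.

*Step 2: the algorithm.* Let $A_1,\dots,A_{m_0}$ be the given draws. For a sign vector $\epsilon$, put $A_\epsilon=m_0^{-1/2}\sum_i\epsilon_iA_i$. For each $t$ in a grid of mesh $p^{-K-2}$ on $[0,\tau]$, average $\lceil p^{2K+4}\rceil$ copies of
$$
\eta^{-1/2}G\cdot\{\text{call to }f\text{ at }A_\epsilon+\sqrt\eta\,G+te\}.
$$
Each copy uses a fresh uniform $\epsilon$ and a fresh $G\sim N(0,I)$. Return the non-zero averages, normalized.

Fix the grid point $t$ nearest to $t_*$, and define
$$
F(u)=\eta^{-1/2}E\{Gf(u+\sqrt\eta\,G+te)\},\qquad \bar f(u)=Ef(u+\sqrt\eta\,G+te).
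$$
Gaussian integration by parts gives $EF(A_1)=\nabla\pi(te)=g_*+o(\pi_*)$. Given the $A_i$, the average has mean $\bar g=E_\epsilon F(A_\epsilon)$ and total variance at most $Dp^{-2K-4}/\eta=o(\pi_*^2)$. It remains to bound the variance of $\bar g$.

*Step 3: the variance.* Replacing $f$ by $1-f$ only changes the sign of $F$. In this step we may therefore assume $E\bar f(A_1)\le2\pi_*$. For a unit vector $v$ and $T=\sqrt{2(K+1)\ell}$,
$$
\sqrt\eta\,v^\top F\le T\bar f+E(v^\top G-T)_+\le T\bar f+\pi_*.
$$
Take function norms under $N(0,S-\eta I)$. Since $0\le\bar f\le1$ and $\pi_*\ge p^{-K-1}$,
$$
\|\bar f\|_{1+1/\ell}\le(2\pi_*)^{1-1/\ell}\le C\pi_*.
$$
Hence $\big\||F|\big\|_{1+1/\ell}\le C\sqrt\ell\,\pi_*$.

Let $F=\sum_{i\ge0}F_i$ be the Hermite expansion, and let $T_\varrho F=\sum\varrho^iF_i$ be the Ornstein–Uhlenbeck operator. Nelson's (1973) inequality states that $\|T_\varrho\psi\|_2\le\|\psi\|_{1+\varrho^2}$ for scalar $\psi$ and $0\le\varrho\le1$. Apply it with $\psi=|F|$ and $\varrho=\ell^{-1/2}$, using $|T_\varrho F|\le T_\varrho|F|$. This gives
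$$
\sum_i\ell^{-i}\|F_i\|_2^2\le C\ell\pi_*^2.
$$

For independent sign vectors $\epsilon,\epsilon'$, the Gaussian vectors $A_\epsilon,A_{\epsilon'}$ have correlation $\zeta=\epsilon^\top\epsilon'/m_0$. Thus
$$
E|\bar g-EF(A_1)|^2=E\sum_{i\ge1}\zeta^i\|F_i\|_2^2.
$$
On $\{|\zeta|\le\ell^{-3}\}$ we have $|\zeta|^i\le\ell^{-2}\ell^{-i}$, so the sum is at most $C\pi_*^2/\ell$. The complementary event has probability at most $2e^{-\ell^2/2}$ by Hoeffding's inequality, and the sum never exceeds $\|F\|_2^2\le1/\eta$. The variance is therefore $o(\pi_*^2)$. ∎

### A.3. Proof of Lemma 2

Suppose that (2.2) holds for infinitely many $q$, with $\sqrt x+\sqrt y>\sqrt r$.

Fix $J$. Draw $\theta_{-J}$ from (C1), and let $e=\pm e_j$ be the $j$th basis vector with a uniform sign. Use the given null vectors as the noise of the orthogonally transformed sample, but replace the noise of $Y$ in the replicate containing $J$ by a free variable $z\in\mathbb R^{2q}$. Set $\theta_J=0$, and let $f(z)$ be the probability that the procedure selects $J$ from the resulting sample. A call to $f$ costs one run of the procedure.

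Let $\pi_0=E_Zf(Z)$ and $\pi_1=E_Zf(Z+\tau e)$, where $Z\sim N(0,S)$ is fresh. Averaged over a uniform $J$ and the remaining randomness, $\pi_0$ and $1-\pi_1$ have means $R_0$ and $R_1$. Fix $c'\in(c_0,1)$. By Markov's inequality, with probability at least $1-c_0/c'-1/\ell$,
$$
\pi_0\le\ell p^{-x}=:\Phi(z_0),\qquad \pi_1\ge1-c'p^{-y}=:\Phi(z_1). \tag{A.5}
$$
Here $z_1-z_0=\{\sqrt x+\sqrt y+o(1)\}\sqrt{2\ell}$. So (3.1) holds with some fixed $\gamma>1$ and $K=1+\max(x,y,r)$.

On this event, Theorem 4 yields with probability $1-o(1)$ a unit vector $w$ such that $|w_j|\ge\gamma'\sqrt{w^\top Sw}$, where $\gamma'>1$ is fixed. In particular $|w_j|\ge\sqrt{2\eta}$. The Cauchy–Schwarz inequality gives $|(Sw)_j|\le\sqrt{S_{jj}}\,|w_j|/\gamma'$. Since $S_{jj}\to1$,
$$
\Big|\sum_{i\ne j}S_{ji}w_i\Big|\ge\big(S_{jj}-\sqrt{S_{jj}}/\gamma'\big)|w_j|\ge c.
$$
Let $\mathcal W_J$ consist of the returned vectors with coordinate $j$ set to zero. ∎

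### A.4. Proof of Lemma 3

First take regular modules and genuine auxiliary vectors. Let $c$ be the constant in (3.2). For $w=(w_{\rm reg},w_{\rm tar})\in\mathcal W_J$, define
$$
z^{(m)}=\begin{cases}w_{\rm reg}+B^{(m)\top}w_{\rm tar},&j\text{ a target},\\ w_{\rm tar},&j\text{ a regulator},\end{cases}
\qquad \mathcal L^{(m)}(w)=\{i:|z^{(m)}_i|\ge c\rho/8\}.
$$
Since $\|B^{(m)}\|\le4+\rho k\le5$, each list has at most $Cs$ members. Define $z$ in the same way with $B$ in place of $B^{(m)}$, so that $|z|\le5$.

Suppose that $|(Sw)_j|\ge c$. By (2.1) and $w_j=0$, we have $(Sw)_j=\mathbf b^\top z$, where $\mathbf b$ is the row or column of $B$ belonging to $j$. Since $\|\mathbf b\|_1\le2s\rho$, the coordinates with $|z_i|<c\rho/4$ contribute at most $c/2$. Let
$$
\mathcal A=\{i:\mathbf b_i\ne0,\ |z_i|\ge c\rho/4\}.
$$
By (A.3) and the Cauchy–Schwarz inequality, $5h\rho|\mathcal A|^{1/2}\ge c/2$. Thus $|\mathcal A|\ge c_1s$ with $c_1=c^2/(100h^2)$.

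The at most $2d$ modules through $j$ cover $\mathcal A$, each contributing at most $k$ points. Hence at least $c_1d/2$ of them contain at least $c_1k/4$ points of $\mathcal A$.

If $j$ is a regulator, then $z^{(m)}=z$. If $j$ is a target, then $|z_i^{(m)}-z_i|\le\rho|u_m^\top w_{\rm tar}|$. In that case (R2) and $w_j=0$ give
$$
\sum_{m:\,j\in U_m}(u_m^\top w_{\rm tar})^2\le k\sum_{m:\,j\in U_m}\ \sum_{i\in U_m\setminus\{j\}}w_{{\rm tar},i}^2\le kh.
$$
So $|u_m^\top w_{\rm tar}|\le c/16$ for all but $O(k)=o(d)$ of these modules. In either case, at least $c_1d/4$ modules $m$ through $j$ have at least $c_1k/4$ members in $\mathcal L^{(m)}(w)$.

Let $\chi_{m,J}$ indicate that module $m$ contains $j$ and has that many members in $\mathcal L^{(m)}(w)$ for some $w\in\mathcal W_J$. By (3.2),
$$
E\sum_{m,J}\chi_{m,J}\ge cc_1pd/4.
$$
The sets $\mathcal W_J$ depend on the modules only through $B$, so each $m$ contributes equally. Also $\sum_J\chi_{1,J}\le2kL$ and $pd=2kLM$. It follows that
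$$
P\Big(\sum_J\chi_{1,J}\ge1\Big)\ge cc_1/4.
$$

The algorithm returns the lists $\mathcal L^{(1)}(w)$, or nothing if $\|B^{(1)}\|>5$. It draws the auxiliary vectors itself, from $N(0,S(B^{(1)})-\eta I)$. By (A.1) and Pinsker's inequality, this changes probabilities by $O(\sqrt{m_0}\,\rho k)=o(1)$. Removing the conditioning changes them by a further $o(1)$. ∎

### A.5. Proof of Theorem 1

(i) If (2.2) holds for infinitely many $q$, then (A.5) has positive probability along that sequence. The Neyman–Pearson lemma gives $z_1-z_0\le\tau\sqrt{(S^{-1})_{jj}}$. Hence $\sqrt x+\sqrt y\le\sqrt{\omega r}$.

(ii) Suppose that some procedure does not have gain at most $1$. Let $\mathcal E$ be the success event in Lemma 3, and let $P$ be the joint law of the modules and null vectors there. Let $P_0$ be the law in which the null vectors have covariance $S(B^{(1)})$ instead. Conditioning on the regulators gives
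$$
\mathrm{KL}(P\|P_0)=\nu\rho^2k^2/(2\sigma^2)=O(\nu k/d).
$$
Under $P_0$ the lists are independent of module 1, so
$$
P_0(\mathcal E)\le p^C2^k(Cs/q)^{ck}\le e^{-c'k\ell}.
$$
Since $P(\mathcal E)\ge c$, (A.2) forces $\nu\ge c''d\ell$ for infinitely many $q$. This is a contradiction. ∎

### A.6. Proof of Theorem 2

Suppose that an efficient procedure does not have gain at most $1$. Put $N=\lceil q^{(3a+b)/2}\rceil$. Then
$$
3k\le N^{1/2-c},\qquad \nu+N=o(s/\ell),\qquad Ns\le q^{1-c}.
$$
We construct a test for a clique of size $3k$ in a graph on $N$ vertices.

Split the vertices into two halves. For each pair $(P_1,P_2)$ of initial segments of the two halves, perform the following steps. There are at most $N^2$ such pairs.

*Step 1: Gaussian entries.* We use the device of Ma and Wu (2015), in the rejection sampling form of Brennan, Bresler and Huleihel (2018). Put
$$
\lambda=1/(4\sqrt\ell),\qquad \psi(t)=\min\{1,\tfrac12e^{\lambda t-\lambda^2/2}\}.
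$$
For each vertex pair in $P_1\times P_2$, draw standard normals until one is accepted, stopping after $\lceil\ell^2\rceil$ attempts. Accept $t$ with probability $\psi(t)$ if the edge is present, and $1-\psi(t)$ otherwise.

The function $2\varphi\psi=\min\{2\varphi,\varphi(\cdot-\lambda)\}$ has integral at least
$$
1-\Phi\{\lambda/2-(\log2)/\lambda\}\ge1-p^{-3}.
$$
Consequently a clique edge yields $N(\lambda,1)$ and a fair random edge yields $N(0,1)$, each within total variation $O(p^{-3})$.

*Step 2: embedding.* Map $P_1$ into the targets and $P_2$ into the regulators by uniform random injections, with images $I_1$ and $I_2$. Multiply the rows and columns by independent signs, and fill the rows outside $I_1$ with standard normals. This gives a $q\times|I_2|$ matrix $A$.

Up to the error in Step 1, $A$ is a standard Gaussian matrix $G$ if no clique was planted. If each segment contains exactly $k$ clique vertices, then
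$$
A=\lambda u_1(v_1)_{I_2}^\top+G,
$$
where $u_1,v_1$ are independent uniform $k$-sparse sign vectors with $U_1\subset I_1$ and $V_1\subset I_2$.

*Step 3: null vectors.* Draw modules $2,\dots,M$, which determine $B^{(1)}$. Draw a standard Gaussian $\nu\times q$ matrix $\Xi$, and let $\Xi_2$ be its columns in $I_2$. Abandon this pair of segments if $(\rho/\lambda)\|\Xi_2\|>\sigma/2$. This has probability at most $e^{-N/2}$, because $(\rho/\lambda)^2=O(\ell/s)$ and $P\{\|\Xi_2\|>2(\sqrt\nu+\sqrt N)\}\le e^{-N/2}$.

Otherwise put
$$
\Upsilon=\Xi B^{(1)\top}+(\rho/\lambda)\Xi_2A^\top+\Delta,
$$
where the columns of $\Delta$ are independent with law $N\{0,\sigma^2I-(\rho/\lambda)^2\Xi_2\Xi_2^\top\}$.

Given $\Xi$, the modules and the embedding, the matrix $(\rho/\lambda)\Xi_2G^\top+\Delta$ has independent $N(0,\sigma^2)$ entries. Up to the errors already listed, the rows of $(\Xi,\Upsilon)$ are therefore distributed as follows.

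- If each segment contains exactly $k$ clique vertices, they are $\nu$ null vectors for $B=B^{(1)}+\rho u_1v_1^\top$.
- If no clique was planted, they are $\nu$ null vectors for $B^{(1)}$, independent of $(I_1,I_2)$.

*Step 4: decision.* Run the algorithm of Lemma 3. Report a clique if, for some pair of segments, a list of targets has at least $ck$ members in $I_1$ or a list of regulators has at least $ck$ members in $I_2$.

If a clique is planted, each half contains at least $k$ of its vertices with probability $1-o(1)$. Given its location, some pair of segments then contains exactly $k$ each. By Lemma 3, a clique is reported with probability at least $c-o(1)$ for infinitely many $q$.

If no clique is planted, a fixed list of size at most $Cs$ meets the relevant random image in at least $ck$ points with probability at most $(CNs/q)^{ck}$. The probability of a report is thus at most
$$
N^2\big\{p^C(CNs/q)^{ck}+O(N^2p^{-3})+e^{-N/2}\big\}=o(1).
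$$
The test has size polynomial in $N$, which contradicts the conjecture. ∎

### A.7. Proof of Theorem 3

Suppose that an efficient procedure does not have gain at most $1$. Consider the following circuit, whose input is a sign matrix $Q$. It rejects unless the two conditions in Model (b) hold. Otherwise it forms $B=\rho Q$, draws null and auxiliary vectors, and runs the algorithm of Lemma 2. It then chooses $J$ uniformly, and accepts if $|(Sw)_j|\ge c/2$ for some $w\in\mathcal W_J$.

On the pseudorandom input, it accepts with probability at least $c-o(1)$ for infinitely many $q$. We show that it accepts a uniform input with probability $o(1)$, which is a contradiction.

Fix $J$. Let $\mathbf b$ be the row or column of $B$ belonging to $j$, and let $B_0$ be $B$ with that row or column set to zero. Acceptance requires $\|B_0\|\le4$, so condition on such a $B_0$. Then $\|B\|\le5$ for every value of $\mathbf b$.

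Since $w_j=0$, we have $(Sw)_j=\mathbf b^\top z$. Here $z=w_{\rm reg}+B_0^\top w_{\rm tar}$ if $j$ is a target, and $z=w_{\rm tar}$ if $j$ is a regulator. In both cases $|z|\le5$. Let $\mathcal E$ be the event that $|\mathbf b^\top z|\ge c/2$ for some $w\in\mathcal W_J$.

Let $P$ be the joint law of $\mathbf b$ and the sampled vectors. Let $P_0$ be the law in which the vectors are generated from $B_0$. By (A.1),
$$
\mathrm{KL}(P\|P_0)\le C(\nu+m_0)=o(q).
$$
Under $P_0$, the vector $\mathbf b$ has independent entries $\pm\rho$ and is independent of $\mathcal W_J$. Hoeffding's inequality gives $P_0(\mathcal E)\le p^Ce^{-c'q}$. By (A.2), $P(\mathcal E)=o(1)$, uniformly in $J$ and $B_0$. ∎

### A.8. Proof of Theorem 5

Part (i) follows from normal tail bounds, since $\Sigma_{JJ}=1+o(1)$.

For the other parts, first suppose that $\hat B=B$. Then
$$
\frac{(\Omega Y)_J}{\sqrt{\omega_{JJ}}}=\sqrt{\omega_{JJ}}\,\theta_J+Z_J+\sum_{J'\ne J}\frac{\omega_{JJ'}\theta_{J'}}{\sqrt{\omega_{JJ}}},
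$$
where $Z_J\sim N(0,1)$ is independent of $\theta$. By (C1) and (C2), the terms of the last sum are independent, centered and bounded by $p^{-c}$. Their total variance is $O(p^{-\beta}\ell)$. By Bernstein's inequality, the sum exceeds $1$ in absolute value with probability at most $2\exp(-p^{c'})$.

Choose $t>x$ with $\sqrt t+\sqrt y<\sqrt{\omega r}$ in (4.1). Normal tail bounds then give $R_0=o(p^{-x})$ and $R_1=o(p^{-y})$. Since $\hat B$ is independent of $\theta$, it remains to prove that $P(\hat B\ne B)$ is smaller than every power of $1/p$.

For fixed vectors $f,g$ and $0<\lambda\le1$, Bernstein's inequality for products of Gaussians gives
$$
P\big\{|f^\top(\hat C-B)g|>\lambda|f||g|\big\}\le2e^{-c\nu\lambda^2}. \tag{A.6}
$$

*Part (ii).* Apply (A.6) to basis vectors with $\lambda=\rho/3$. This gives $P(\hat B\ne B)\le2q^2e^{-c\nu/s}$.

*Part (iii).* Consider the event that
$$
|f^\top(\hat C-B)g|\le\varepsilon^2\rho kt/2 \tag{A.7}
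$$
for every $1\le t\le k$, every $t$-sparse sign vector $f$, and every $k$-sparse sign vector $g$ that differs from some $v_m$ in at most $2t$ places. Require also the same statement with targets and regulators exchanged.

For each $t$ there are at most $2M(3q)^{3t}$ choices. By (A.6), each fails with probability at most $2e^{-c\nu t/d}$. Since $\nu/(d\ell)\to\infty$, the total failure probability is small enough. We show that, on this event, the accepted pairs are exactly the pairs $\pm(u_m,v_m)$.

These pairs are accepted, by (A.3) and (A.7) with $t=1$. Conversely, let $(u,v)$ be accepted. Taking $t=k$ gives
$$
u^\top Bv\ge(1-3\varepsilon^2/2)\rho k^2.
$$
Call $j\in\operatorname{supp}u$ *good* if $u_jB_jv\ge(1-\varepsilon)\rho k$. By (A.3), every row satisfies $u_jB_jv\le\rho(k+2h^2)$. Hence at most $2\varepsilon k$ rows of the support are not good.

Choose $h$ good rows. By (R3), all but at most $h^4$ regulators belong to at most one module meeting these rows. For each chosen row, at least $(1-\varepsilon)k-h^5$ such regulators satisfy $u_jB_{ji}v_i=\rho$. So for large $q$, at least $0.95k$ of them satisfy this for all $h$ rows.

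Each of these regulators belongs to a module containing all $h$ rows. By (R2) that module is unique; call it $m$. After changing the sign of $(u,v)$ if necessary, the number $t_2$ of indices $i\in\operatorname{supp}v$ with $v_i\ne v_{mi}$ is at most $k/20$.

Let $t_1$ count the indices $j\in\operatorname{supp}u$ with $u_j\ne u_{mj}$. For each such index, (A.3) and $\|v-v_m\|_1=2t_2$ give
$$
u_jB_jv\le\rho(2t_2+3h^2)\le\rho k/4.
$$
These rows are not good, so $t_1\le2\varepsilon k\le k/20$. By the same argument, each of the $t_2$ mismatched columns satisfies $v_i(B^\top u)_i\le\rho k/4$.

Suppose that $t_1\ge\max(t_2,1)$, and let $f$ be the restriction of $u$ to its mismatched rows. Acceptance gives
$$
f^\top(\hat C-B)v\ge(3/4-\varepsilon^2)\rho kt_1,
$$
which contradicts (A.7). The case $t_2>t_1$ is symmetric. Thus $(u,v)=(u_m,v_m)$. Distinct modules give distinct pairs by (R2), so $\hat B=B$.

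*Part (iv).* Let $B+\Delta$ be another matrix in Model (b). Then $\|\Delta\|\le8$ and $\|\Delta\|_F^2\ge(1-\sigma^2)q$. The probability that it fits $W_1$ at least as well as $B$ is at most
$$
E\exp\{-|\Delta\xi|^2/(8\sigma^2)\}=\det\{I+\Delta^\top\Delta/(4\sigma^2)\}^{-1/2}\le e^{-cq}.
$$
A union bound over the $2^{\lceil\sqrt q\rceil}$ seeds finishes the proof. ∎

## Reference

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, **234**, 419–487.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics*, **29**, 1165–1188.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

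Cai, T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, **19**, 2359–2388.

Decatur, S., Goldreich, O. and Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing*, **29**, 854–879.

Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *The Annals of Statistics*, **45**, 2074–2101.

Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686–1732.

Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, **28**, 1364–1396.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, **40**, 73–103.

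Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, **15**, 2723–2772.

Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.

Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. *APPROX-RANDOM*.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics*, **43**, 1089–1116.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, **12**, 211–227.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Segal, E., Shapira, M., Regev, A., Pe'er, D., Botstein, D., Koller, D. and Friedman, N. (2003). Module networks: identifying regulatory modules and their condition-specific regulators from gene expression data. *Nature Genetics*, **34**, 166–176.

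Sun, W. and Cai, T. (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society: Series B*, **71**, 393–424.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
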